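# Limits of iterative relearning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative learner computes each hypothesis from its previous hypothesis and one new datum. Lange and Grieser introduced a variant in which the learner must succeed from every initial hypothesis, as a system must if it stays in use while its target changes. We study when this is possible and why it can fail.

First, we consider finite classes, classes of finite concepts, and classes of finite elasticity, learned from text. Here one change of the target is as hard as an arbitrary initial hypothesis: computability aside, either task is solvable exactly if the class is cancellative. Consequently, the largest such class on $n$ points has $(3/2)^{n+o(n)}$ concepts.

Second, and this is our main result, the ability to relearn can be used up. For every $k$, there is an indexable class that a computable iterative learner identifies from text after up to $k$ changes of the target. After $k+1$ changes, no learner that uses finitely many states on each admissible input identifies it, even from informant and with unlimited computing power. Moreover, some indexable classes can be learned iteratively from every initial hypothesis, but not by any hyperarithmetical learner.

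## 1 Introduction

In Gold's [10] model of inductive inference, a learner reads an infinite sequence of data about a concept, and its hypotheses must settle on a correct description. A text lists the elements of the concept. An informant classifies all elements of the domain.

Gold's learner may consult all past data. An iterative learner (cf. Wiehagen [22]) retains only its current hypothesis, and this costs learning power (cf. Lange and Zeugmann [16]). A related model allows a separate memory, provided that only finitely many memory states are used on each admissible input (cf. Carlucci *et al.* [3], Kötzing and Seidel [14]).

These models concern a single task that is begun in a known state. Motivated by case-based reasoning, Lange and Grieser [15] required an iterative learner to succeed from every initial hypothesis. This is the counterpart of self-stabilization in Dijkstra's [6] sense. They settled the case of fat information sequences, in which every datum recurs infinitely often. For ordinary texts and informants, they separated the model from other learning types, but did not determine which classes are learnable in it.

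Consider a system whose user silently replaces the target concept from time to time. The system need not remember earlier targets. It only has to identify the last one. One may expect that a system which copes with one or two replacements can be rebuilt to cope with any number. We show that this expectation is right under natural finiteness assumptions and wrong in general.

First, we identify the obstacle for finite classes, classes of finite concepts, and classes of finite elasticity. Call a class cancellative if no concept properly contains another and no concept contains a finite symmetric difference of two distinct concepts. For the classes just named, this condition characterizes both recovery from one change and learning from every initial hypothesis (cf. Theorems 2 and 3). The learner is computable for finite classes and for automatic families. Extremal set theory then gives the exact exponential size of the largest learnable class (cf. Corollary 4). We also show that any learner with $N$ states which survives two changes can be turned into a self-stabilizing one with at most $N^2$ states (cf. Theorem 6).

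Second, we prove that in general every further change costs learning power. For every $k$, some class can be relearned $k$ times but not $k+1$ times (cf. Theorem 9). The successful learner is computable, iterative, and needs only positive data. The impossibility holds for informants and for all learners with bounded memory, where the bound may depend on the whole input sequence. Furthermore, surviving each fixed number of changes does not imply surviving all of them. When non-computable learners are admitted, no arithmetical condition in the style of Angluin [1] characterizes learning from arbitrary initial hypotheses (cf. Theorem 10).

A declining ability to learn new tasks is known in machine learning as loss of plasticity. It has been documented and analyzed for particular training procedures (cf. Dohare *et al.* [7], Joudaki *et al.* [12]). In Theorem 9, the loss is forced by the concept class. The memory lower bounds of Chen *et al.* [5] have a different cause, since their learner must remain accurate on earlier tasks. Case *et al.* [4] study concept drift in inductive inference with prediction as the goal. Kleinberg *et al.* [13] study memory-limited generation and identification of a fixed target. To our knowledge, neither the characterization nor the hierarchy has appeared before.

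## 2 Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$. We write $\subset$ for proper inclusion and $\triangle$ for symmetric difference. Sequences are concatenated by juxtaposition. The *content* of a sequence is the set of its entries.

Let $\mathcal X$ be a countable learning domain. A *concept class* $\mathcal C$ is a non-empty countable family of non-empty subsets of $\mathcal X$. It is *indexable* if it has an enumeration with uniformly decidable membership. It is *inclusion-free* if there are no $c,d\in\mathcal C$ with $c\subset d$.

A *text* for $c$ is an infinite sequence with content $c$. An *informant* for $c$ is an infinite sequence with content
$$\{(x,+)\mid x\in c\}\cup\{(x,-)\mid x\notin c\}.$$
The entries of either kind of sequence are called *data*. Data are *consistent with* $c$ if they occur in the texts, respectively informants, for $c$. A set or sequence of data is *$\mathcal C$-consistent* if all its data are consistent with one and the same member of $\mathcal C$.

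### 2.1 Learners with limited memory

A *learner* $M$ consists of a set $Q\subseteq\mathbb N$ of states, an initial state $q_0$, a transition function $\delta$ mapping a state and a datum to a state, and a conjecture $h_q\subseteq\mathcal X$ for each $q\in Q$. By $q\cdot\sigma$ we denote the state reached from $q$ on the finite sequence $\sigma$.

The learner is *effective* if $Q$ and $\delta$ are computable and $x\in h_q$ is uniformly decidable. Learners are not assumed to be effective unless we say so.

**Definition 1.** *Let $M$ be run on an infinite sequence $t$, starting in $q_0$ unless another state is specified.*

*(a) $M$ learns $c$ from $t$ iff its conjecture equals $c$ from some point on.*

*(b) It does so with bounded memory iff, in addition, it visits only finitely many states on $t$.*

*(c) It does so iteratively iff, in addition, its sequence of states is eventually constant.*

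For effective learners, (c) is the usual notion of iterative learning: the states are the indices of the hypothesis space. Notion (b) covers the bounded memory states learners of [14], whose last hypothesis can be made part of the state.

### 2.2 Formalizing relearning

**Definition 2.** *Let $c\in\mathcal C$ and $k\in\mathbb N$. A $k$-change text for $c$ is a sequence $\sigma_1\cdots\sigma_k\,t$, where $t$ is a text for $c$ and each $\sigma_i$ is a finite, possibly empty, $\mathcal C$-consistent sequence. A $k$-change informant is defined in the same way.*

The learner is not told where the parts begin. We say that $M$ learns $\mathcal C$ from $k$-change texts if it learns every $c\in\mathcal C$ from every $k$-change text for $c$.

**Definition 3.** *$It_kTxt$ is the collection of all indexable classes that some effective learner learns iteratively from $k$-change texts.*

**Definition 4** (Lange and Grieser [15]). *$It^vTxt$ is the collection of all indexable classes $\mathcal C$ for which some effective learner, started in any of its states, iteratively learns every $c\in\mathcal C$ from every text for $c$.*

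The types $It_kInf$ and $It^vInf$ are obtained by using informants. Thus $It_0Txt$ is the standard type $ItTxt$, and
$$It^vTxt\subseteq It_{k+1}Txt\subseteq It_kTxt.$$
The same holds for informants.

Our lower bounds use a version of the locking argument of Blum and Blum [2]. Inserting data that lead back to an earlier state is also the device of [14, Lemma 3.1].

**Observation 1.** *Let $A$ be a non-empty set of data. Suppose that $M$, started in $q$, visits only finitely many states on every infinite sequence with content $A$. Then there are a finite set $B\subseteq A$, a finite sequence $u$ over $B$, and a finite set $R$ of states such that*

*(i) $q\cdot u\in R$, and $p\cdot x\in R$ for all $p\in R$ and $x\in A$;*

*(ii) for all $p,p'\in R$, some finite sequence over $B$ leads from $p$ to $p'$.*

*If the states converge on all these sequences, then $R$ is a singleton.*

*Proof.* In this proof, "reachable" refers to sequences over $A$. Suppose that infinitely many states are reachable from every state reachable from $q$. Then we can alternate between presenting the next element of $A$ and steering $M$ into a new state, contrary to the assumption.

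Hence some $q\cdot u$ has a finite set $R$ of reachable states. Choose $u$ so that $|R|$ is minimal. Then every state of $R$ reaches all of $R$. Let $B$ consist of the data in $u$ and in one connecting sequence for each pair of states of $R$.

Finally, if $|R|>1$, we can enumerate $A$ while visiting two different states infinitely often. ∎

## 3 Relearning from positive data

We start with what is known.

**Proposition 1** (Lange and Grieser [15]).

*(a) $It^vTxt\subset ItTxt$.*

*(b) An indexable class is iteratively learnable from fat texts and every initial hypothesis by an effective learner iff it is inclusion-free.*

They also show that the three two-element subsets of a three-element set form a class outside $It^vTxt$. The following condition isolates the reason.

**Definition 5.** *A class $\mathcal C$ is cancellative iff it is inclusion-free and there are no $c,d,e\in\mathcal C$ such that $c\ne d$ and $c\triangle d$ is a finite subset of $e$.*

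For finite concepts, this says precisely that $e\cup c=e\cup d$ implies $c=d$. Equality of such unions also occurs as an obstacle to generation with replay (cf. Li and Zhang [17]). The next proof extends the arguments for Theorems 5 and 8 of [15].

**Theorem 2.** *If some learner learns $\mathcal C$ iteratively from 1-change texts, then $\mathcal C$ is cancellative.*

*Proof.* Let $e\in\mathcal C$. By Observation 1, there is a sequence $u$ over $e$ such that no element of $e$ changes the state $q=q_0\cdot u$. Since $u$ extends to a text for $e$, we have $h_q=e$.

Suppose that $c\in\mathcal C$ and $c\subset e$. On $u$ followed by a text for $c$, the learner remains in $q$ and fails. Hence $\mathcal C$ is inclusion-free.

Now suppose that $c,d\in\mathcal C$ are distinct and $c\triangle d$ is a finite subset of $e$. Then $c\cap d\neq\emptyset$, since otherwise both would be proper subsets of $e$. Let $t$ be a text for $c\cap d$, let $\sigma$ list $c\setminus d$, and let $\tau$ list $d\setminus c$. Then $u\sigma t$ and $u\tau t$ are 1-change texts for $c$ and $d$. On both, the learner enters $t$ in state $q$, so it fails on one of them. ∎

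For a $\mathcal C$-consistent set $S$, let $cl(S)$ be the intersection of all concepts in $\mathcal C$ that contain $S$. Call $\mathcal C$ *finitely based* if every cofinite subset $S$ of a concept has a finite subset $F$ with $cl(F)=cl(S)$.

Finite classes and classes of finite concepts are finitely based. So are all classes of finite elasticity, such as the classes of unions of boundedly many pattern languages (cf. [18,23]). Indeed, if $S$ has no such subset $F$, one can choose $x_0,x_1,\dots\in S$ and concepts $c_n$ containing $x_0,\dots,x_{n-1}$ but not $x_n$. This is the definition of infinite elasticity.

**Theorem 3.** *For a finitely based class $\mathcal C$, the following are equivalent.*

*(a) $\mathcal C$ is cancellative.*

*(b) Some learner learns $\mathcal C$ iteratively from 1-change texts.*

*(c) Some learner, started in any of its states, learns $\mathcal C$ iteratively from texts.*

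*If $\mathcal C$ is a finite indexable class or an automatic family, the learner can be chosen effective.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Theorem 2. So assume (a). We combine the familiar closure algorithm with a division of the input into phases, as in the analysis of paging (cf. Sleator and Tarjan [20]).

The states are the pairs $(P,D)$ of finite $\mathcal C$-consistent sets. A concept $c\in\mathcal C$ *fits* $(P,D)$ if $cl(D)\subseteq c$ and $c\setminus cl(D)$ is a finite subset of $cl(P)$.

If $c$ and $d$ both fit, then $c\triangle d$ is a finite subset of $cl(P)$, and $cl(P)$ lies within a concept. Hence $c=d$ by (a). The conjecture of $(P,D)$ is the concept that fits, or a fixed default concept if none does.

**Learner $M$:** "In state $(P,D)$, on input $x$, execute the first applicable instruction.

(A) If $x\in cl(D)$, or if $x$ belongs to no concept, keep the state.

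(B) If $D\cup\{x\}$ is $\mathcal C$-consistent, go to $(P,D\cup\{x\})$.

(C) Go to $(D,\{x\})$."

Start $M$ in any state on a text $x_0,x_1,\dots$ for $c\in\mathcal C$. We distinguish two cases.

*Case 1. Instruction (C) is never executed.*

Then $cl(D)$ always contains all data read so far. Choose a finite $F\subseteq c$ with $cl(F)=c$. Once $F$ has been read, every concept containing $D$ contains $c$, and hence equals $c$. Since $D$ is $\mathcal C$-consistent, $cl(D)=c$. The state no longer changes, and $c$ fits it.

*Case 2. Instruction (C) is first executed on $x_n$.*

The new state is $(P,\{x_n\})$ with $x_0,\dots,x_{n-1}\in cl(P)$. Let $S=\{x_m\mid m\ge n\}$. From now on $D\subseteq S\subseteq c$, so (C) is not executed again.

Choose a finite $F\subseteq S$ with $cl(F)=cl(S)$. Once $F$ has appeared among $x_n,x_{n+1},\dots$, we have $cl(D)=cl(S)\subseteq c$, and the state no longer changes. Since $c\setminus cl(S)\subseteq\{x_0,\dots,x_{n-1}\}$, the concept $c$ fits this state.

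It remains to discuss effectivity. For a finite class, the tests in (A) and (B) are decidable. The conjecture depends only on which concepts contain $P$ and which contain $D$, so a finite table supplies it. In an automatic family, all tests and the fitting relation are first-order definable from membership and the length-lexicographic order, with the elements of $P$ and $D$ as parameters. They are therefore decidable (cf. Jain *et al.* [11]). ∎

Effectivity does not come for free. For each $j$, take the concept $\{y_j,z_j\}$. Add $\{x_j\}$ if program $j$ never halts. Add $\{x_j,y_j\}$ and $\{x_j,w_{j,t}\}$ if it halts in exactly $t$ steps. This class is indexable and cancellative. On the 1-change text $y_j,x_j,x_j,\dots$, one can detect when an effective iterative learner has converged. Its final conjecture would then decide whether program $j$ halts.

For finite domains, Theorem 3 reduces a learning question to a solved extremal problem.

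**Proposition 2** (Frankl and Füredi [8], Tolhuizen [21]; cf. Füredi [9]). *The largest family of subsets of an $n$-element set without three distinct members satisfying $e\cup c=e\cup d$ has size $(3/2)^{n+o(n)}$.*

**Corollary 4.** *The largest class in $It^vTxt$ over an $n$-element domain has $(3/2)^{n+o(n)}$ concepts. The same holds for $It_kTxt$ for every $k\ge1$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, take an extremal family from Proposition 2 and keep the sets of its most frequent cardinality. This loses at most a factor $n+1$. The remaining family is cancellative in the sense of Definition 5, and Theorem 3 applies. ∎

In comparison, all $2^n-1$ non-empty sets are learnable from a fixed initial hypothesis. From fat texts and arbitrary initial hypotheses, $\binom n{\lfloor n/2\rfloor}$ concepts are learnable.

One motive for variable initial hypotheses in [15] was to make it pointless to code information into hypotheses. However, they can make such coding indispensable. Every class of finite concepts is learnable from a fixed start by collecting the data, with one state per finite set. With an arbitrary start, this changes.

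**Observation 5.** *There is a class of finite concepts in $It^vTxt$ for which every learner witnessing this has infinitely many states with the same conjecture.*

*Proof.* Take $c=\{a,b\}$ and, for $i\in\mathbb N$, the concepts $d_i=\{a,y,x_i\}$ and $e_i=\{b,z,x_i\}$. This class is cancellative, and the learner of Theorem 3 is effective for it.

Given any successful learner, choose by Observation 1 a state $p_i$ that ignores all elements of $d_i$. From $p_i$, on the text $a,b,b,\dots$, the learner converges to a state $p_i'=p_i\cdot b^m$ with conjecture $c$, where $m\ge1$. The sequence $x_i\,b^m z\,z\cdots$ is a text for $e_i$. Hence, from $p_i'$, the learner converges to $e_i$ on $z,z,\dots$. So the states $p_i'$ are pairwise distinct. ∎

The phase technique also applies to arbitrary classes. A *tail* of a text is obtained by deleting a finite initial segment.

**Theorem 6.** *Suppose that $M$ learns $\mathcal C$ from 2-change texts. Then some learner $M'$, whose states are pairs of states of $M$, learns $\mathcal C$ from texts when started in any of its states. If $M$ learns iteratively and its states also converge on all tails of texts for concepts in $\mathcal C$, then $M'$ learns iteratively.*

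*Proof.* Call a pair *legal* if it equals $(q_0\cdot\sigma\tau,\;q_0\cdot\tau)$ for some $\mathcal C$-consistent $\sigma$ and $\tau$. The states of $M'$ are the legal pairs, and $(p,q)$ conjectures $h_p$. Data belonging to no concept are ignored. On any other datum $x$, the learner $M'$ moves from $(p,q)$ to $(p\cdot x,q\cdot x)$ if this pair is legal. Otherwise it *shifts* to $(q\cdot x,q_0\cdot x)$, which is legal.

Start $M'$ in a pair with witnesses $\sigma,\tau$ on a text $t=x_0,x_1,\dots$ for $c\in\mathcal C$. If it never shifts, its components follow $M$ on $\sigma\tau t$ and on $\tau t$, and we are done.

Suppose that it first shifts on $x_n$, from a pair $(p,q)$ with witnesses $\sigma',\tau'$. For all $m\geq n$, the pair
$$(q\cdot x_n\cdots x_m,\;q_0\cdot x_n\cdots x_m)$$
is legal, with witnesses $\tau'$ and $x_n\cdots x_m$. Hence there is no second shift. Since $q=q_0\cdot\tau x_0\cdots x_{n-1}$, the first component now follows $M$ on $\tau t$. The second follows $M$ on a tail of $t$. Both assertions follow. ∎

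Thus a class that can be relearned iteratively many times, but not always, must force its learners to keep changing their state on some incomplete text. We now construct such classes.

A *node* is a finite sequence $s=(s(1),\dots,s(|s|))$ of natural numbers. We write $\varepsilon$ for the empty node, $sn$ for a child of $s$, $s^-$ for its parent, and $s|i$ for its prefix of length $i$.

The domain consists of distinct elements $a_s$ for $|s|\ge1$ and $b_s$ for $|s|\ge2$. It is partitioned into the sets
$$Y_r=\{a_{rj}\mid j\in\mathbb N\}\cup\{b_{rjm}\mid j,m\in\mathbb N\}.$$
Each $Y_r$ is the increasing union of the finite sets
$$Y_r[n]=\{a_{rj}\mid j<n\}\cup\{b_{rjm}\mid j,m<n\}.$$
Put $c_\varepsilon=Y_\varepsilon$. For $s=rn$, put
$$c_s=Y_r[n]\cup Y_s\cup\{b_s\},\qquad c'_s=Y_r[n]\cup Y_s\cup\{a_s\},$$
where $b_s$ is omitted if $|s|=1$.

**Definition 6.** *Let $Z$ be a set of nodes of length at least 2, none of which is a proper prefix of another. Then $\mathcal C_Z$ consists of all concepts $c_s$ and of the concepts $c'_s$ with $s\in Z$.*

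If $Z$ is decidable, then $\mathcal C_Z$ is indexable. We say that $c_s$ and $c_s'$ *sit at* $s$. For $|s|\ge2$, the *key* of $c_s$ is $b_s$, and the key of $c'_s$ is $a_s$. Concepts at nodes of length at most 1 have no key. The definitions give the following facts.

(F1) The element $a_{rm}$ belongs only to the concepts at $r$ and to concepts at nodes $rn$ with $n\ge m$. In particular, a concept at $s$ contains $a_v$ only if $|v|\in\{|s|,|s|+1\}$. It contains $a_{rm}$ for infinitely many $m$ only if $r=s$.

(F2) The element $b_{rjm}$ belongs only to $c_{rjm}$, to the concepts at $r$, and to the concepts at nodes $rn$ with $n>\max(j,m)$.

For $|s|\ge2$, the *rivals* of $c_s$ are the concepts $c_{sj}$ and, if $s\in Z$, the concept $c'_s$. Their keys lie in $Y_{s^-}\setminus c_s$. By (F2), $c_s$ is the only concept that contains $b_s$ and meets $Y_{s^-}$. Hence:

(F3) No concept contains both the key of $c_s$ and the key of one of its rivals.

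The idea is as follows. A learner that has settled on a concept overlooks the keys of its grandchildren. Later, it must be prepared to settle on one of those grandchildren without seeing its key. Then it overlooks further keys. In this way the uncertainty is handed down the tree until it reaches $Z$, where two concepts become indistinguishable. The next theorem shows that a careful learner can force this process to begin near the root.

Let $g$ map nodes to natural numbers. Call $s$ *$g$-large* if $s(i+1)\ge g(s|i)$ for $1\le i<|s|$.

**Theorem 7.** *For all $Z$ and $g$, there is a learner $M_g$ with the following properties. It is effective if $Z$ and $g$ are computable.*

*(a) If all $g$-large nodes in $Z$ have length at least $2k+3$, then $M_g$ learns $\mathcal C_Z$ iteratively from $k$-change texts.*

*(b) If no node in $Z$ is $g$-large, then $M_g$, started in any of its states, learns $\mathcal C_Z$ iteratively from texts.*

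*Proof.* The learner keeps a *record* $(x_1,E_1),\dots,(x_n,E_n)$, which is initially empty. Each $E_i$ is either $\{x_i\}$ or a concept containing $x_i$, stored by its name. In the latter case, $E_i$ is called a *lock*.

A concept $d$ is *armed at position $i$* if it has no key, or if there is a *witness* $p<i$ such that $E_p$ contains the key of $d$ and $x_{p+1},\dots,x_i\in d$. This condition does not depend on $E_i$.

**Learner $M_g$:** "With a record of length $n$, on input $x$, do the following.

If $n\ge1$ and $E_n$ is a lock containing $x$, keep the record.

Otherwise, append $x_{n+1}=x$. If $x=a_{rm}$ with $m\ge g(r)$ and some concept at $r$ is armed at position $n+1$, let $E_{n+1}$ be that concept, preferring $c_r$ if there are two. In all other cases, let $E_{n+1}=\{x\}$."

The conjecture is $E_n$ if this is a lock, and $c_\varepsilon$ otherwise. The states are the records that can arise from the empty one. Whether a record can arise is checked by feeding $x_1,\dots,x_n$ to the learner. This gives the assertion on effectivity. The rest is based on three claims.

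**Claim 1.** *Let $|s|\ge2$. Suppose that $c_s$ and a rival $e$ are both armed at some position. Then there is a position $p$ at which $c_s$ is armed, $E_p$ is a lock at $s^-$, and $x_p=a_{s^-m}$ with $g(s^-)\le m\le s(|s|)$.*

Let $i$ be the first position at which both are armed, and choose a witness for each. By (F3), the witnesses differ. Let $p$ be the larger one. Let $d_2$ be the concept to which it belongs, and let $d_1$ be the other concept.

Then $d_1$ is armed at $p$, and $x_p\in d_1$. By (F3), $x_p$ is not the key of $d_2$. Since $E_p$ contains that key, $E_p$ is a lock. Say it sits at $r$, so that $x_p=a_{rm}$ with $m\ge g(r)$. A lock is armed at its own position. Hence the minimality of $i$ gives $E_p\ne d_2$.

Suppose that $d_2=c_s$. Since $x_p\in e$, (F1) shows that $r$ is $s^-$, $s$, or a child of $s$. By (F2), the only concept at such a node that contains $b_s$ is $c_s$. This contradicts $E_p\ne d_2$.

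Thus $d_1=c_s$ and $d_2=e$, and (F1) gives $r\in\{s,s^-\}$. No concept at $s$ other than $e$ contains the key of $e$. Hence $r=s^-$, and (F1) gives $m\le s(|s|)$. This proves Claim 1.

**Claim 2.** *Let $s\in Z$. If $c_s$ and $c'_s$ are both armed at some position, then $s$ is $g$-large, and for each $\ell=2,\dots,|s|$ the record contains an element $a_v$ with $|v|=\ell$.*

Apply Claim 1 to $c_s$ and $c'_s$. Since $s^-\notin Z$, the resulting lock is $c_{s^-}$. So $c_{s^-}$ and $c_s$ are armed at the same position. If $|s^-|\ge2$, then $c_s$ is a rival of $c_{s^-}$, and Claim 1 applies again.

No proper prefix of $s$ lies in $Z$, so we can continue through all prefixes $s|\ell$ with $\ell\ge2$. Each application supplies an element $a_v$ with $|v|=\ell$ and the inequality $s(\ell)\ge g(s|(\ell-1))$. This proves Claim 2.

**Claim 3.** *Let $\sigma$ be any finite sequence, and let $t$ be a text for a concept $d\in\mathcal C_Z$ at $s$. If two different concepts at $s$ are never armed at the same position on $\sigma t$, then $M_g$ iteratively learns $d$ from $\sigma t$.*

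A lock equal to $d$ is never left during $t$, so it suffices to show that one is reached. Consider a moment just after the key of $d$ has been read within $t$. If $d$ has no key, take the moment after the first datum of $t$.

Whether or not this datum was recorded, the last set $E_n$ contains it. Hence $d$ is armed at all later positions, and every later lock at $s$ equals $d$. If $E_n$ is itself a lock at $s$, it also equals $d$, because no other concept at $s$ contains that datum.

Otherwise, by (F1), $E_n$ contains only finitely many elements $a_{sm}$, so the record grows. All later locks are triggered by elements of $d$ and therefore sit at $s$ or $s^-$. Concepts at $s^-$ contain no $a_{sm}$. So once the record has grown, the next $a_{sm}$ with $m\ge g(s)$ produces a lock at $s$, unless one has been reached already. This proves Claim 3.

Every state is reached on some finite sequence $\sigma$. Hence Claims 2 and 3 prove (b).

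For (a), let $\sigma_1\cdots\sigma_k t$ be a $k$-change text for a concept at $s$, and suppose that $M_g$ fails on it. By Claims 2 and 3, $s$ is a $g$-large node in $Z$, and the input contains elements $a_v$ for all lengths $|v|=2,\dots,|s|-1$. By (F1), none of these occurs in $t$, and each $\sigma_i$ accounts for at most two lengths. Thus $|s|-2\le2k$, contradicting $|s|\ge2k+3$. ∎

## 4 Relearning from positive and negative data

Again, we first recall the known results.

**Proposition 3** (Lange and Grieser [15]).

*(a) $It^vInf\subset ItInf$.*

*(b) Every indexable class is iteratively learnable from fat informants and every initial hypothesis by an effective learner.*

An informant for $c$ is a text for the set of labelled data consistent with $c$. These sets always form a cancellative class, since none of them contains both labels of an element. Hence Theorem 3 places every finite indexable class in $It^vInf$. Theorem 6 carries over in the same way.

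For the classes $\mathcal C_Z$, negative data do not remove the difficulty. Observation 14 of [15] hides data during two successive periods in which an iterative learner keeps its hypothesis. We extend this idea to arbitrarily many overlapping periods, and to learners whose state need not converge.

**Theorem 8.** *Suppose that $M$ learns $\mathcal C_Z$ with bounded memory from $k$-change informants. Then some node of length $2k+1$ has no prefix in $Z$, itself included. If $M$ does so for every $k$, then some infinite sequence of natural numbers has no prefix in $Z$ and is arithmetical in the transition function of $M$.*

*Proof.* For a node $s$, let $A_s$ be the set of labelled data consistent with both $c_s$ and $Y_s$. It contains all data consistent with $c_s$, except the positive data for the finite set $c_s\setminus Y_s$.

Every element of $Y_s$ lies in $Y_s[n]$ for all large $n$. Every other element lies in $c_{sn}\cup c'_{sn}$ for at most one $n$. Therefore:

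(P1) Every finite subset of $A_s$ is consistent with both $c_{sn}$ and $c'_{sn}$ for all sufficiently large $n$.

For $|s|\ge2$, define the two-element sequences
$$\kappa_s=(b_s,+),(a_s,-)\qquad\text{and}\qquad\kappa'_s=(b_s,-),(a_s,+).$$
They list the data that distinguish $c_s$ from $c'_s$. By the definition of the sets $Y_r$ and by (F1) and (F2):

(P2) If $s=rjm$, then $\kappa_s$ is a sequence over $A_r$, and $\kappa'_s$ is a sequence over $A_{rj}$.

We construct nodes $s_i$ of length $i$, states $q_i$, and infinite sets $J_i\subseteq\mathbb N$. Start with $s_0=\varepsilon$, the initial state $q_0$, and $J_0=\mathbb N$. Stage $i$ requires the following condition.

$(*_i)$ Started in $q_i$, the learner $M$ visits only finitely many states on every sequence with content $A_{s_i}$.

*Stage $i$.* Apply Observation 1 to $q_i$ and $A_{s_i}$, obtaining $B_i$, $u_i$, and $R_i$. By (P1), choose $n\in J_i$ such that $B_i$ is consistent with $c_{s_in}$ and $c'_{s_in}$. Put $s_{i+1}=s_in$.

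By (P2), the states $q_i\cdot u_i\kappa_{s_{i+1}m}$, for $m\in\mathbb N$, all lie in the finite set $R_i$. Let $q_{i+1}$ be a state that occurs for infinitely many $m$, and let $J_{i+1}$ be the set of these $m$. Whichever node $s_{i+2}$ is chosen in the next stage, we will have
$$q_i\cdot u_i\,\kappa_{s_{i+2}}=q_{i+1}.\tag{1}$$

Let $y_i$ list the positive data for $Y_{s_i}[n]$. By Observation 1, there is a sequence $z_i$ over $B_i$ such that $w_i=u_iy_iz_i$ satisfies
$$q_i\cdot w_i=q_{i+1}.\tag{2}$$
If $i\ge1$, then by (P2) there is also a sequence $z'_i$ over $B_i$ such that $w'_i=u_iy_i\kappa'_{s_{i+1}}z'_i$ satisfies
$$q_i\cdot w'_i=q_{i+1}.\tag{3}$$
The sequences $u_i$ and $w_i$ are consistent with both $c_{s_i}$ and $c_{s_{i+1}}$. The sequence $w'_i$ is consistent with $c'_{s_{i+1}}$. This ends Stage $i$.

**Claim.** *Let $\ell\le2k+1$, and suppose that all stages $i<\ell$ have been carried out. Then $(*_\ell)$ holds and $s_\ell\notin Z$.*

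Let $s=s_\ell$, and let $t$ be any sequence with content $A_s$. If $\ell=0$, then $t$ is an informant for $c_s$. If $\ell=1$, then $w_0t$ is one. Nodes of these lengths are not in $Z$, so the claim holds in both cases.

Let $\ell\ge2$, and put
$$\pi=w_0\cdots w_{\ell-3}\,u_{\ell-2},\qquad \pi'=w_0\cdots w_{\ell-3}\,w_{\ell-2}.$$
Each of these sequences has $\ell-1\le2k$ pieces, numbered from 0. Pieces $i$ and $i+1$ are both consistent with $c_{s_{i+1}}$. Grouping the pieces in pairs, we see that each of $\pi$ and $\pi'$ is a concatenation of at most $k$ $\mathcal C_Z$-consistent sequences. By (1), (2), and (3),
$$q_0\cdot\pi\,\kappa_s\,w_{\ell-1}\;=\;q_\ell\;=\;q_0\cdot\pi'\,w'_{\ell-1}.\tag{4}$$

The sequence $\kappa_sw_{\ell-1}$ is consistent with $c_s$ and contains the positive data for $c_s\setminus Y_s$. Hence $\pi\kappa_sw_{\ell-1}t$ is a $k$-change informant for $c_s$. Together with (4), this proves $(*_\ell)$.

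Suppose that $s\in Z$. Let $\hat t$ list all data consistent with both $c_s$ and $c'_s$. Then $\pi\kappa_sw_{\ell-1}\hat t$ is a $k$-change informant for $c_s$, and $\pi'w'_{\ell-1}\hat t$ is a $k$-change informant for $c'_s$. By (4), $M$ passes through the same states during $\hat t$ on both. So it fails on one of them. This proves the claim.

By induction, the construction reaches $s_{2k+1}$ and avoids $Z$. If $M$ succeeds for every $k$, the construction continues forever.

Finally, make every choice minimal under a fixed coding. The requirements on each choice are arithmetical in the transition function, with a quantifier complexity independent of $i$. Hence the resulting infinite sequence is computable from a finite jump of that function. ∎

All concepts in $\mathcal C_Z$ are infinite. Hence deleting the negative data from a $k$-change informant leaves a $k$-change text. So every text learner for $\mathcal C_Z$ yields an informant learner with the same states and the same guarantees. We can now state the main result.

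**Theorem 9.** *For every $k\in\mathbb N$, there is a class in $It_kTxt\cap It_kInf$ that no learner, effective or not, learns with bounded memory from $(k+1)$-change texts or from $(k+1)$-change informants. In particular,*
$$It_{k+1}Txt\subset It_kTxt\qquad\text{and}\qquad It_{k+1}Inf\subset It_kInf.$$

*Proof.* Let $Z$ be the set of all nodes of length $2k+3$. Theorem 7(a), with $g=0$, gives the positive part. By Theorem 8, a learner for $k+1$ changes would yield a node of length $2(k+1)+1=2k+3$ outside $Z$, which is impossible. ∎

The lower bound uses only nodes of length at most $2k+3$, so the other concepts may be discarded. Identify $a_v$ with $(0,|v|,v,0,\dots,0)$ and $b_v$ with $(1,|v|,v,0,\dots,0)$. Then every remaining concept is a union of at most five axis-parallel, possibly unbounded, boxes in $\mathbb N^{2k+7}$.

The failure is due to the memory restriction. A learner with unlimited memory can select the node $s$ for which it has seen the most distinct elements of $Y_s$. If $s\in Z$, it decides between $c_s$ and $c'_s$ by the key seen last. This works after any number of changes.

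Finally, we look beyond the finite levels. A *tree* is a non-empty set of nodes closed under prefixes. We use two classical results of Kleene (cf. Rogers [19, Chapter 16]). Deciding whether a computable tree has an infinite branch is $\Sigma^1_1$-hard. Moreover, some computable tree has an infinite branch but no hyperarithmetical one.

**Theorem 10.** *The following statements hold for texts as well as for informants.*

*(a) Some class belongs to $It_k$ for every $k$, although no single learner learns it with bounded memory after every finite number of changes.*

*(b) It is $\Sigma^1_1$-hard to decide whether an indexable class has a learner, not necessarily effective, that learns it iteratively from every initial state.*

*(c) Some indexable class has such a learner, but none with a hyperarithmetical transition function.*

*Proof.* Let $T$ be a computable tree. Call a node $s$ *bad* if $|s|\ge3$, $|s|\ge s(2)$, and no $v\in T$ of length $|s|-1$ satisfies $v(i)\le s(i+1)$ for all $i\le|v|$. Let $Z$ consist of the bad nodes without a bad proper prefix. Then $Z$ is decidable, uniformly in $T$.

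First, let $g$ be constantly $2k+3$. Every $g$-large bad node satisfies $|s|\ge s(2)\ge2k+3$. By Theorem 7(a), $\mathcal C_Z\in It_kTxt\cap It_kInf$ for every $k$.

Next, suppose that $T$ has an infinite branch $f$. Put $g(r)=f(|r|)$ for $r\neq\varepsilon$, and $g(\varepsilon)=0$. If $s$ is $g$-large, then $f(i)\le s(i+1)$ for $1\le i<|s|$, so $s$ is not bad. By Theorem 7(b), $\mathcal C_Z$ is iteratively learnable from every initial state.

Conversely, suppose that $M$ learns $\mathcal C_Z$ with bounded memory after every finite number of changes. Theorem 8 gives an infinite sequence $p$, arithmetical in the transition function of $M$, with no prefix in $Z$. Thus $p$ has no bad prefix. Consequently, the tree
$$\{v\in T\mid v(i)\le p(i+1)\text{ for all }i\le|v|\}$$
is infinite. It is computable from $p$, and $p$ bounds its branching. By König's lemma it has an infinite branch, and its leftmost branch is computable from the jump of $p$. So $T$ has a branch arithmetical in the transition function of $M$.

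Taking $T=\{\varepsilon\}$ proves (a). Kleene's two results give (b) and (c). ∎

Figure 1 collects the relations between the learning types. All inclusions are proper.

$$
\begin{array}{ccccccccccc}
It^vTxt&\subset&\bigcap_k It_kTxt&\subset&\cdots&\subset&It_2Txt&\subset&It_1Txt&\subset&ItTxt\\[4pt]
It^vInf&\subset&\bigcap_k It_kInf&\subset&\cdots&\subset&It_2Inf&\subset&It_1Inf&\subset&ItInf
\end{array}
$$

Fig. 1. The hierarchies between arbitrary and fixed initial hypotheses

## 5 Conclusions

A learner whose memory has stopped growing must overlook some data. This is harmless while the target stays fixed, but the overlooked data may be essential for the next target.

For finitely based classes, the damage can be confined to the elements of one concept. The cancellation law says exactly when it can be repaired, and on a finite domain it leaves $\log_2(3/2)\approx0.585$ bits per point.

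In general, the damage cannot be confined. A learner that may have missed a datum must settle without seeing it, and by settling it misses further data. The resulting failure can be postponed for any prescribed number of changes and still be unavoidable afterwards. Repetition of the data removes the problem: the classes of Theorem 9 are inclusion-free, so Proposition 1(b) applies to them.

We have not characterized the effective types $It^vTxt$ and $It^vInf$ for all indexable classes. Theorem 10(b) excludes an arithmetical criterion only for their non-effective counterparts. We also do not know how Corollary 4 changes if the states must be the concepts themselves, so that no coding is possible. Choosing one element from each of $n/3$ disjoint triples gives $3^{n/3}$ concepts in that setting.
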